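\documentclass[a4paper,10pt]{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Iterative Refinement of Rounded Quadratic Programs:\\
Five Bits Suffice for the Vectors,\\ No Precision Suffices for the Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Iterative refinement solves a convex quadratic program (QP) to high precision by
passing shifted and scaled copies of it to a floating-point solver. The known
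convergence proofs assume that the answers are accurate for the exact copies,
although the solver only receives rounded ones. We ask what happens when the
solver is accurate, or even exact, for the problem it receives.

First, if only bounds and costs are rounded, and they are rounded outward,
refinement converges at a linear rate that depends on the precision alone. With a
slightly shortened step, five mantissa bits suffice for every convex QP.
Second, if the constraint matrix is rounded too, then at every sufficiently high
precision refinement can stall forever or take exponentially many steps. Deciding
convergence is PSPACE-hard, even if the solution is unique and the optimal basis
and all visited bases have condition number below 26.
Third, for a hotstarted exact solver, convergence is undecidable on uniformly
well-conditioned, strictly convex QPs of one fixed size.

\section{Introduction}

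Very accurate solutions of linear programs (LPs) and convex QPs are needed in
computer-assisted proofs and in exact mixed-integer solvers. Iterative refinement
obtains them by computing residuals in rational arithmetic and corrections with a
floating-point solver. Gleixner, Steffy, and Wolter~\cite{gsw} developed the
method for LPs, and Weber, Sager, and Gleixner~\cite{wsg} analyzed and implemented
it for QPs. Gleixner and Steffy~\cite{gs} showed that it leads to exact LP
solutions after polynomially many solver calls.

The algorithm of~\cite{wsg} distinguishes the refined problem $(P^\Delta)$ from
its rounded version $(\tilde P^\Delta)$. The solver is given the second, and its
answer is assumed to have small residuals in the first. The effect of rounding is
thus part of the hypothesis. Eifler, Nicolas-Thouvenin, and Gleixner~\cite{eng}
point out that a fixed-precision solver cannot be expected to meet such a
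hypothesis on all inputs, so that the method has no self-contained guarantee. They
raise the precision when it stalls. The work closest to ours is that of Graven and
Nannicini~\cite{gn}, who show that the scaled corrections can grow exponentially.
They form the refined problems exactly, and refinement still converges in their
examples.

In this paper we ask whether refinement converges if the solver correctly solves
$(\tilde P^\Delta)$. For linear equations the answer is
classical~\cite{moler,wilkinson}. Rounding the residual is harmless, and rounding
the matrix is harmless if its condition number times the unit roundoff is small.
With inequalities neither statement is clear. The refined problem contains large
slacks as well as small residuals, and a small error can cause a long step to
another basis.

We show that the first statement carries over and the second does not. Rounded
vectors give a rate that is independent of dimension and conditioning. Earlier
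schemes with rounded right-hand sides and costs~\cite{tardos,dnv} bound the number
of calls for an exact solution, but require an accuracy that depends on both. A
rounded matrix lets refinement carry out arbitrary computations, although the
classical criterion holds for every basis it visits.

Several tools are borrowed. The monotonicity inequality in
Lemma~\ref{le:potential} is standard in the theory of error bounds~\cite{ms}. We
use the two-rail encoding of circuits~\cite{goldschlager} inside an antisymmetric
threshold network, a type of system studied by Goles~\cite{goles}. For
PSPACE-hardness of questions about the simplex method see~\cite{fs}. Lefaucheux et
al.~\cite{lops} store counters in floating-point exponents to prove undecidability
for rounded linear dynamical systems, and we store them in the same way.

Section~\ref{sec:setup} fixes the model and gives an example.
Section~\ref{sec:vectors} treats rounded vectors, Section~\ref{sec:matrix} treats
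rounded matrices, and Section~\ref{sec:conclusion} discusses consequences.

We write $\|\cdot\|$ for the maximum norm and the induced matrix norm. Absolute
values, minima, inequalities, and the parts $a^+,a^-\ge0$ of $a=a^+-a^-$ are taken
entry by entry.

\section{Refinement and Rounding of Quadratic Programs}\label{sec:setup}

\begin{definition}[QP and slack vector]
We consider the problem
\begin{equation}\label{P}\tag{$P$}
\min_x\; q(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\; x\ge l
\end{equation}
with $n$ variables and rational data. We assume that $Q$ is symmetric and positive
semidefinite, that $A$ has full row rank, and that an optimal solution exists. A
pair $(x,y)$ has the equality residual $r=b-Ax$ and the \emph{slack vector}
\[
z=(v,s),\qquad v=x-l,\qquad s=Qx+c-A^Ty .
\]
It is a \emph{KKT pair} if $r=0$, $z\ge0$, and $v^Ts=0$.
\end{definition}

The primal, dual, and complementarity violations are
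$\delta_P=\max\{\|r\|,\|v^-\|\}$, $\delta_D=\|s^-\|$, and $\delta_S=|v^Ts|$. We
also use the \emph{KKT residual} $\rho=\max\{\|r\|,\|\min\{v,s\}\|\}$, which
vanishes exactly at KKT pairs. An index set $B$ is a \emph{basis} if the equations
$r=0$, $v_j=0$ for $j\notin B$, and $s_j=0$ for $j\in B$ have a unique solution.
The basis is \emph{optimal} if this basic solution is a KKT pair.

\begin{definition}[Refined QP, \cite{wsg}]
For a pair $(x,y)$ and a scaling factor $\Delta>0$ the refined QP is
\begin{equation}\label{PD}\tag{$P^\Delta$}
\min_d\;\tfrac12d^TQd+\Delta s^Td\quad\text{s.t.}\quad Ad=\Delta r,\; d\ge-\Delta v .
\end{equation}
\end{definition}

\begin{definition}[Rounding]
The floating-point numbers with $p$ mantissa bits form the set
$\mathbb F_p=\{j2^e: j,e\in\mathbb Z,\ |j|<2^p\}$. The exponent is unbounded. We
write $\fl$ for rounding to nearest, with ties to even, and put $\mu=2^{-p-2}$.
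\end{definition}

Rounding up, down, or to nearest has relative error at most $2^{1-p}$ and commutes
with multiplication by powers of two. Moreover,
\begin{equation}\label{eq:absorb}
\fl\big((1\pm\mu)t\big)=t\qquad\text{for all }t\in\mathbb F_p .
\end{equation}

\begin{algorithm}[ht]
\caption{Iterative refinement with rounded subproblems}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} \eqref{P}, scaling limit $\alpha>1$, start $(x_0,y_0)$
(default $0$), step length $\theta$ (default $1$)
\State $\Delta_0\gets1$
\For{$k=0,1,2,\dots$}
\State compute $r_k$, $z_k$, $\delta_P$, $\delta_D$ at $(x_k,y_k)$ exactly
\State \textbf{if} $k\ge1$ \textbf{then}
$\Delta_k\gets\min\{\delta_P^{-1},\delta_D^{-1},\alpha\Delta_{k-1}\}$
\State round $(P^{\Delta_k})$ to $(\tilde P^{\Delta_k})$ and obtain a primal-dual
answer $(d,g)$ from the solver
\State $(x_{k+1},y_{k+1})\gets(x_k,y_k)+\theta\,(d,g)/\Delta_k$
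\EndFor
\end{algorithmic}
\end{algorithm}

With the default values, Algorithm~\ref{alg} is the algorithm of~\cite{wsg} without
its stopping test. Iteration $0$ is the initial solve.

\begin{example}[A cycle]\label{ex}
Consider the LP of minimizing $x_3-\frac\mu2x_1$ over $x\ge0$ with
\[
x_1+x_2=1,\qquad (1-\mu)x_1+x_2+x_3-x_4=1-\tfrac\mu2 .
\]
Suppose that only the entry $1-\mu$ is rounded, to $1$, and that the solver is
exact. The successor $(x',y')$ of an iterate $(x,y)$ then satisfies
$x_1'+x_2'=1$ and $x_3'-x_4'=\mu(x_1-\frac12)$. Hence $y_2'=1$ if $x_1>\frac12$,
and $y_2'=0$ if $x_1<\frac12$. The first two rounded columns are equal, and their
costs differ by $s_1-s_2=\mu(y_2-\frac12)$. Hence $x_1'=1$ if $y_2<\frac12$, and
$x_1'=0$ if $y_2>\frac12$. So $(x_1,y_2)$ runs through the cycle
\[
(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)
\]
around its optimal value $(\frac12,\frac12)$.
\end{example}

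The optimal basis of this example is nearly singular. Section~\ref{sec:matrix}
shows that failure does not depend on this.

\section{Iterative Refinement with Rounded Vectors}\label{sec:vectors}

In this section the solver knows $Q$ and $A$ exactly, as it does when they have
small integer entries. We round outward, that is, lower bounds down and costs up.
Other roundings can make the subproblem infeasible or unbounded. We start from a
solution of the linear system $Ax_0=b$.

\begin{assumption}[Relative errors in the vectors]\label{as:vec}
We have $Ax_0=b$, and there is $u\in(0,\frac12)$ such that every answer $(d,g)$ is
a KKT pair of $(P^{\Delta_k})$ with $z_k$ replaced by $z_k+\eta_k$, for some vector
$\eta_k$ with $0\le\eta_k\le u|z_k|$.
\end{assumption}

It follows that $r_k=0$ for all $k$. Outward rounding to $p\ge3$ bits, followed by
an exact solve, satisfies the assumption with $u=2^{1-p}$.

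Fix any KKT pair $(x^*,y^*)$ of \eqref{P}, with slack vector $z^*=(v^*,s^*)$. The
subproblems in Assumption~\ref{as:vec} are always solvable. Indeed, write
$\eta_k=(\eta_v,\eta_s)$ and substitute $e=x_k+d/\Delta_k-x^*$. The subproblem
becomes that of minimizing $\frac12e^TQe+(s^*+\eta_s)^Te$ subject to $Ae=0$ and
$e\ge-v^*-\eta_v$. It is feasible and bounded below, and such a QP attains its
minimum~\cite{fw}.

We measure progress with the symmetric bilinear form
$\ip{(v,s)}{(v',s')}=v^Ts'+s^Tv'$ and the potential
\[
\Phi(z)=(|v|+v^*)^T(|s|+s^*)=\tfrac12\ip{|z|}{|z|}+\ip{|z|}{z^*},
\]
defined for all $z\in\mathbb R^{2n}$. Call $z'$ \emph{complementary} if $z'\ge0$
and $\ip{z'}{z'}=0$. Expanding the definition gives
\begin{align}
\Phi(w)&\le t\,\Phi(z)&&\text{if }|w|\le t|z|\text{ and }0\le t\le1,\label{eq:scale}\\
\Phi(z'+w)&\le\ip{z'}{z^*+|w|}+\Phi(w)&&\text{if $z'$ is complementary.}\label{eq:split}
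\end{align}

\begin{lemma}[Properties of the potential]\label{le:potential}
Let $z$ be the slack vector of a pair $(x,y)$ with $Ax=b$.
\begin{enumerate}
\item[(a)] Each of $\delta_S$, $(x-x^*)^TQ(x-x^*)$, and $2|q(x)-q(x^*)|$ is at most
$\Phi(z)$.
\item[(b)] If $\eta\ge0$ and $z'=z+\eta$ is complementary, then
$\ip{z'}{z^*+\eta}\le\Phi(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $A(x-x^*)=0$, we have
\begin{equation}\label{eq:mono}
0\le(x-x^*)^TQ(x-x^*)=\tfrac12\ip{z-z^*}{z-z^*}=v^Ts-v^Ts^*-s^Tv^* .
\end{equation}
Also $2(q(x)-q(x^*))=2v^Ts^*+(x-x^*)^TQ(x-x^*)=v^Ts+v^Ts^*-s^Tv^*$. This proves
(a). For (b), insert $z-z^*=z'-(z^*+\eta)$ into \eqref{eq:mono} to get
$0\le-\ip{z'}{z^*+\eta}+\Phi(\eta)$.
\end{proof}

\begin{theorem}[Rate of convergence]\label{th:rate}
Under Assumption~\ref{as:vec}, Algorithm~\ref{alg} with $\theta=1$ satisfies
\[
\Phi(z_{k+1})\le2u\,\Phi(z_k)\qquad\text{for all }k\ge0 .
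\]
In particular the objective values converge, and so does $x_k$ if $Q$ is positive
definite. If the KKT pair is unique, then
$\|(x_k,y_k)-(x^*,y^*)\|=O((2u)^{k/2})$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The slack vector of $(d,g)$ in the subproblem is $\Delta_kz'$ with
$z'=z_{k+1}+\eta_k$, so $z'$ is complementary. By \eqref{eq:split},
Lemma~\ref{le:potential}(b), and \eqref{eq:scale},
\[
\Phi(z_{k+1})\le\ip{z'}{z^*+\eta_k}+\Phi(\eta_k)\le2\Phi(\eta_k)\le2u\,\Phi(z_k).
\]
The next two claims follow from Lemma~\ref{le:potential}(a).

Now let the KKT pair be unique. Call the coordinates $v_j$ and $s_j$ partners. Let
$N$ be the set of partners of the positive coordinates of $z^*$, and let $D$
contain the remaining zero coordinates of $z^*$. The errors $e_k=z_k-z^*$ lie in
$U=\{(d,Qd-A^Tg):Ad=0\}$. For $e=(e_v,e_s)\in U$ put $\Lambda e=(Qe_v,e_N)$.
Lemma~\ref{le:potential}(a) and the bound $\ip{|z_k|}{z^*}\le\Phi(z_k)$ give
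$\|\Lambda e_k\|=O((2u)^{k/2})$.

Suppose that $e\in U$, $\Lambda e=0$, and $e_D\ge0$. For small $t>0$ the vector
$z^*+te$ is nonnegative, and
$\frac12\ip{z^*+te}{z^*+te}=t\ip{z^*}{e}+t^2e_v^TQe_v=0$. It therefore belongs to a
KKT pair, and uniqueness forces $e=0$.

By Stiemke's theorem, a subspace without nonzero nonnegative vectors is orthogonal
to a strictly positive vector. So there is $\omega>0$ in $\mathbb R^D$ with
$\omega^Te_D=0$ on the kernel of $\Lambda$. Hence
$|\omega^Te_D|=O(\|\Lambda e\|)$ on $U$. Put $m_k=\omega^T|(z_k)_D|$. Since
$z^*_D=0$ and $z_{k+1}^-\le\eta_k\le u|z_k|$, we obtain
\[
m_{k+1}=\omega^T(e_{k+1})_D+2\,\omega^T(z_{k+1}^-)_D\le O((2u)^{k/2})+2u\,m_k .
\]
As $2u<\sqrt{2u}$, this yields $m_k=O((2u)^{k/2})$. By the previous paragraph,
$\|\Lambda e\|+\omega^T|e_D|$ is a norm on $U$, so $\|e_k\|=O((2u)^{k/2})$.
Finally, $(x_k,y_k)$ is an affine function of $z_k$, because $A$ has full row rank.
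\end{proof}

\begin{remark}[Sharpness]
The factor $2u$ is attained. Take $A=(1,1,1)$, all other data zero, and
$(x^*,y^*)=(0,-1)$. Assumption~\ref{as:vec} permits the step from $x=(1,-1,0)$ to
$(-u,-u,2u)$ with $y=0$ throughout. It changes $\Phi$ from $2$ to $4u$.
\end{remark}

If the KKT pair is not unique, the solver may keep jumping between distant
solutions. Each jump can leave a violation that $\Phi$ does not detect. Rounding a
little further and shortening the step removes this difficulty.

\begin{theorem}[Residual convergence for every convex QP]\label{th:all}
Let Assumption~\ref{as:vec} hold with $u<\frac15$ and $\eta_k\ge\frac u2|z_k|$, and
let $\theta=1/(1+u)$. Then the $k$th iterate satisfies
\[
\max\{\delta_P,\delta_D\}\le(2u)^k\|z_0^-\|,\qquad
\delta_S\le\Phi(z_k)\le(5u)^k\,\Phi(z_0).
\]
For $p\ge5$ these hypotheses can be met with bounds and costs in $\mathbb F_p$ and
$u=2/(2^{p-1}-1)$. Five bits give $5u=\frac23$.
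\end{theorem}
\begin{proof}
Let $\bar z$ be the slack vector after a full step, so that $z'=\bar z+\eta_k$ is
complementary. Since $1-\theta=\theta u$,
\[
z_{k+1}=(1-\theta)z_k+\theta\bar z=\theta(z'+w),\qquad w=uz_k-\eta_k .
\]
From $w\ge uz_k-u|z_k|=-2uz_k^-$ we get $z_{k+1}^-\le2uz_k^-$, which proves the
first bound. The inequality $|w|\le u|z_k|+\eta_k$ gives both $|w|\le3\eta_k$ and
$|w|\le2u|z_k|$. Using \eqref{eq:scale}, \eqref{eq:split}, and
Lemma~\ref{le:potential}(b) for $\bar z$, we find
\[
\Phi(z_{k+1})\le3\ip{z'}{z^*+\eta_k}+\Phi(w)\le3\Phi(\eta_k)+\Phi(w)\le5u\,\Phi(z_k).
\]
For the last claim, replace each entry $t$ of $\Delta_kz_k$ by $t+\frac u2|t|$ and
round up. The rounding adds at most $2^{1-p}(1+\frac u2)|t|=\frac u2|t|$.
\end{proof}

Dimension and conditioning enter these bounds only through the initial values. The
results isolate the effect of rounding the data. They require $Ad=0$ exactly, so
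the correction is in general a rational vector, such as one computed from an
optimal basis of the rounded problem.

\section{Iterative Refinement with Rounded Matrices}\label{sec:matrix}

We now give the solver $\tilde A=\fl(A)$ and use the default start and step length.
Throughout this section, the constants in $O(\cdot)$ depend neither on $p$ nor on
the instance.

\subsection{Hardness for all accurate solvers}

The first construction tolerates inexact solves, any rounding mode for the vectors,
and rounding of the answer.

\begin{assumption}[Accuracy for the rounded QP]\label{as:tol}
The problem $(\tilde P^{\Delta_k})$ has the matrices $\fl(Q)$ and $\fl(A)$, and its
vectors have entrywise relative errors at most $2^{3-p}$. The solver finds a pair
with KKT residual at most $\epsilon$ in $(\tilde P^{\Delta_k})$ and returns it with
entrywise relative errors at most $2^{3-p}$.
\end{assumption}

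These error bounds also cover the rounding and the step length of
Theorem~\ref{th:all}.

\begin{definition}[Gate network]
A gate network is a directed graph whose node set $V$ consists of layers
$V_0,\dots,V_{L-1}$, with $L\ge4$ even. Every arc leads from a layer to the next
one, modulo $L$. Each node $i$ has at most two predecessors, at most two
successors, and a threshold $\beta_i\in\{\frac12,\frac32\}$. For
$\xi\in\{0,1\}^V$ put
\[
h_i(\xi)=\sum_{j\to i}\xi_j-\sum_{i\to j}\xi_j-\beta_i,\qquad
F(\xi)_i=\begin{cases}1&\text{if }h_i(\xi)>0,\\0&\text{otherwise.}\end{cases}
\]
The network comes with a state $\xi^0$ supported in $V_0$, and we set
$\xi^{k+1}=F(\xi^k)$.
\end{definition}

Note that $|h_i(\xi)|\ge\frac12$ and $F(0)=0$.

\begin{lemma}[Gate networks compute]\label{le:net}
The state $\xi^k$ is supported in layer $k$ modulo $L$. It is PSPACE-hard to decide
whether $\xi^k=0$ for some $k$. The first such $k$ can be as large as
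$2^{|V|^{\Omega(1)}}$.
\end{lemma}
\begin{proof}
Let $\xi$ be supported in $V_t$. Only nodes of $V_{t+1}$ can have $h_i(\xi)>0$, and
their successors have state $0$. Each of them therefore computes the OR of its
predecessors if $\beta_i=\frac12$, and the AND of its two predecessors if
$\beta_i=\frac32$.

Take a deterministic Turing machine that uses polynomial space and loops instead of
rejecting. For a given input, a circuit of polynomial size maps each configuration
to the next one and to a bit meaning ``not accepting''. Represent every wire by two
rails, one carrying its value and one its negation. By De Morgan's laws, only AND
and OR gates are then needed. Combine each rail of the next configuration by an AND
gate with the rail ``not accepting''.

Insert copy gates, which are OR gates with one input, until the circuit is layered,
has fan-out at most two, and has even depth $L\ge4$. Identify its outputs with its
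inputs, and let $\xi^0$ encode the initial configuration. The states
$\xi^0,\xi^L,\xi^{2L},\dots$ are nonzero encodings of the successive configurations
until the machine accepts, and are zero afterwards. A machine that runs through a
binary counter before accepting gives the last claim.
\end{proof}

We turn a gate network into an LP. Let $J$ be the union of the even layers and $K$
that of the odd layers. For $i\in K$ and $j\in J$ put $M_{ij}=1$ if $j\to i$,
$M_{ij}=-1$ if $i\to j$, and $M_{ij}=0$ otherwise. Every node $i$ receives two
variables $a_i,\bar a_i\ge0$, and the LP is
\begin{equation}\label{LP}
\begin{aligned}
\min\quad&\mu\beta_J^Ta_J+\one^Ta_K\\
\text{s.t.}\quad&a_J+\bar a_J=\one,\\
&a_K-\bar a_K+(|M|-\mu M)a_J+|M|\bar a_J=|M|\one-\mu\beta_K .
\end{aligned}
\end{equation}
By \eqref{eq:absorb}, rounding the matrix deletes the term $\mu M$.

Write $s_i$ and $\bar s_i$ for the reduced costs of $a_i$ and $\bar a_i$. At every
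primal-dual pair,
\begin{align}
a_K-\bar a_K+r_K-|M|r_J&=\mu(Ma_J-\beta_K),& a_J+\bar a_J+r_J&=\one,\label{eq:prim}\\
\bar s_J-s_J&=\mu(-M^Ty_K-\beta_J),& \bar s_K=\one-s_K&=y_K.\label{eq:dual}
\end{align}
If $(a_J,y_K)=\xi$, the two expressions in parentheses are $h_K(\xi)$ and
$h_J(\xi)$.

Let $B(\xi)$ contain $a_i$ if $\xi_i=1$ and $\bar a_i$ if $\xi_i=0$. Its basis
matrix has the form
$\left(\begin{smallmatrix}I&0\\H&\Sigma\end{smallmatrix}\right)$, where $\Sigma$ is
diagonal with entries $\pm1$ and $\|H\|,\|H^T\|\le4(1+\mu)$. Its condition number
is at most $(5+4\mu)^2$, which is below $26$ for $p\ge4$.

Let $\pi(\xi)$ be the primal-dual basic solution of $B(\xi)$. By \eqref{eq:prim}
and \eqref{eq:dual}, it has $(a_J,y_K)=\xi$, and its entries
$a_K,\bar a_K,s_J,\bar s_J$ are $O(\mu)$. Thus it has norm $O(1)$ and violations
$\delta_P,\delta_D=O(\mu)$. At $\pi(0)$ all basic variables and all nonbasic
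reduced costs are positive. So $\pi(0)$ is the unique KKT pair.

Finally, we translate the variables so that $x=0$ is the feasible point with
$a_J=\xi^0_J$ and $\min\{a_K,\bar a_K\}=0$. Then $v=(a,\bar a)$ and $b=0$, and $l$
and $c$ have entries in $\mathbb F_p$. We write $\pi_k=(x_k,y_k)$. The start
$\pi_0=0$ is within $O(\mu)$ of $\pi(\xi^0)$.

\begin{lemma}[One refinement is one step of the network]\label{le:step}
There is an absolute constant $C\ge1$ with the following property. Let
$\mu\le1/C$, $\|\pi_k-\pi(\xi)\|\le1/C$, and $\xi'=F(\xi)$. If iteration $k$
satisfies Assumption~\ref{as:tol} with $\tau=\epsilon/\Delta_k\le\mu/C$, then
\[
\|\pi_{k+1}-\pi(\xi')\|\le C\mu\,\|\pi_k-\pi(\xi')\|+C\tau .
\]
\end{lemma}
\begin{proof}
Divide the vectors of the subproblem by $\Delta_k$. We get approximations
$\tilde r,\tilde v,\tilde s$ of $r_k,v_k,s_k$ with relative errors $O(\mu)$. Let
$(d,g)$ be the pair found by the solver, also divided by $\Delta_k$. Put
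$v'=\tilde v+d=(a',\bar a')$ and $s'=\tilde s-\tilde A^Tg$. Then
\begin{equation}\label{eq:tau}
\|\tilde Ad-\tilde r\|\le\tau,\qquad\|\min\{v',s'\}\|\le\tau .
\end{equation}

Let $\delta=\|\pi_k-\pi(\xi)\|$. At $\pi_k$ the vectors
$r,a_K,\bar a_K,s_J,\bar s_J$ are $O(\delta+\mu)$, so their rounding errors are
$O(\mu\delta+\mu^2)$. In $\tilde A$ the two columns of a node in $J$ are equal, and
those of a node in $K$ are opposite. Subtracting $|M|$ times the rows $J$ from the
rows $K$ leaves only $a_K-\bar a_K$. Hence \eqref{eq:prim}--\eqref{eq:tau} give,
for $i\in K$ and $j\in J$,
\begin{align*}
a_i'-\bar a_i'&=\mu h_i(\xi)+O(\mu\delta+\mu^2+\tau),& s_i'+\bar s_i'&=1+O(\mu),\\
\bar s_j'-s_j'&=\mu h_j(\xi)+O(\mu\delta+\mu^2),& a_j'+\bar a_j'&=1+O(\mu).
\end{align*}
For large $C$ the error terms in the two differences are at most $\mu/4$, and
$\tau<\mu/8$. Each difference then has the sign of the corresponding $h$ and
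exceeds $2\tau$ in absolute value. By \eqref{eq:tau}, all entries of $v'$ and $s'$
are at least $-\tau$.

Put $B=B(\xi')$. For $i\in K$, the variable of $i$ in $B$ has value above $\tau$,
so its reduced cost lies in $[-\tau,\tau]$. The other variable then has reduced
cost near $1$, so its value lies in $[-\tau,\tau]$. For $j\in J$, the variable
outside $B$ has reduced cost above $\tau$, so its value lies in $[-\tau,\tau]$. The
variable in $B$ then has value near $1$, so its reduced cost lies in
$[-\tau,\tau]$.

Let $N$ be the complement of $B$. We have shown that $(d,g)$ satisfies
\[
\tilde Ad=\tilde r,\qquad d_N=-\tilde v_N,\qquad\tilde A_B^Tg=\tilde s_B
\]
up to errors of at most $\tau$. The vector $e=\pi(\xi')-\pi_k$ solves the same
system without tildes. Both system matrices and their inverses have norm $O(1)$.
The matrices differ by $O(\mu)$ and the right-hand sides by $O(\mu\|e\|)$.
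Therefore $\|(d,g)-e\|=O(\mu\|e\|+\tau)$. The error made in returning $(d,g)$ is of
the same order.
\end{proof}

The row operation in this proof splits the rounded LP into feasible and bounded
problems with two variables each. So an exact answer always exists.

\begin{theorem}[Convergence is PSPACE-hard]\label{th:pspace}
There are absolute constants $p_0$ and $\epsilon_0>0$ such that the following holds
for every $p\ge p_0$. Apply Algorithm~\ref{alg} to \eqref{LP} with any solver that
satisfies Assumption~\ref{as:tol}, with tolerance $0$ in the initial solve and
tolerance $\epsilon\le\epsilon_0\min\{1,\alpha\mu\}$ afterwards.
\begin{enumerate}
\item[(a)] For all $k$ we have $\|\pi_k-\pi(\xi^k)\|=O(\mu)$.
\item[(b)] If $\xi^k\ne0$, then $\pi_k$ has distance at least $\frac12$ from the
KKT pair, and its KKT residual exceeds $\mu/C$.
\item[(c)] If $\xi^k=0$ for some $k$, then the iterates converge to the KKT pair.
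\end{enumerate}
Consequently, deciding convergence is PSPACE-hard for each such precision and
solver. A convergent run can make no progress for $2^{n^{\Omega(1)}}$ iterations.
\end{theorem}
\begin{proof}
(a) We use induction on $k$. Whenever Lemma~\ref{le:step} applies, it gives
$\|\pi_{k+1}-\pi(\xi^{k+1})\|=O(\mu)$ with a constant independent of $k$, because
all $\pi(\xi)$ have norm $O(1)$. For large $p_0$ this distance is at most $1/C$, as
is the initial one. It remains to check the condition on $\tau$, which is trivial
for $k=0$. The bound for the iterates up to $k$ gives
$\delta_P,\delta_D\le C'\mu$ at each of them, with an absolute constant $C'$. The
scaling rule then gives $\Delta_k\ge\min\{1/(C'\mu),\alpha\}$ for $k\ge1$. So
$\epsilon/\Delta_k\le\mu/C$ if $\epsilon_0$ is small.

(b) Distinct states have basic solutions at distance at least $1$, so the first
claim follows from (a). Suppose that $\pi_k$ has KKT residual at most $\mu/C$. With
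unrounded vectors, the answer $(d,g)=0$ would then satisfy the hypotheses of
Lemma~\ref{le:step}. Thus $\pi_k$ would also be within $O(\mu)$ of
$\pi(\xi^{k+1})$. But $\xi^{k+1}\ne\xi^k$, since these states are supported in
different layers. This contradicts (a).

(c) Put $E_k=\|\pi_k-\pi(0)\|$. After increasing $C'$ we have
$\delta_P,\delta_D\le C'E_k$. Once $\xi^k=0$, Lemma~\ref{le:step} and the scaling
rule give
\[
E_{k+1}\le C\mu E_k+C\epsilon/\Delta_k,\qquad
1/\Delta_{k+1}\le\max\{C'E_{k+1},1/(\alpha\Delta_k)\}.
\]
We may assume $C\mu+CC'\epsilon\le\frac12$. Then $\max\{C'E_k,1/\Delta_k\}$ is
multiplied by at most $\max\{\frac12,\frac1\alpha\}$ in every further iteration.

The last two claims follow from Lemma~\ref{le:net}.
\end{proof}

The exact initial solve only serves to fix the starting state. Solving the basis
system in rational arithmetic, as the implementation in~\cite{wsg} does, is no
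remedy here. It produces $\pi(\xi^k)$, which is not optimal while $\xi^k\neq0$.

\subsection{Undecidability for a hotstarted exact solver}

The LP \eqref{LP} may have ill-conditioned bases that the algorithm never visits.
The second construction has none, and it allows a strictly convex objective. In
exchange, we specify the solver completely.

\begin{assumption}[Hotstarted exact solver]\label{as:hot}
The scaling factors are rounded to powers of two, and all data of $(P^{\Delta_k})$
are rounded to nearest. Among the optimal bases of $(\tilde P^{\Delta_k})$, the
solver selects one that differs least from its previous basis, or any one if $k=0$.
It returns the basic solution rounded to nearest.
\end{assumption}

A two-counter machine is a finite program acting on two nonnegative integers
$n_1,n_2$. An instruction either halts, or increments a counter, or tests a
counter. An increment has one outgoing transition. A test has two: one is taken if
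the counter is zero, and the other decrements it. There is a machine $\mathcal M$
for which halting from the counter values $(\nu,0)$ is undecidable given
$\nu$~\cite{minsky}. We fix this machine.

\begin{lemma}[A floating-point counter machine]\label{le:counter}
There is a square matrix $W$ with entries in $\{0,\pm\frac12,\pm1,\pm2\}$ whose
indices form two classes, with $W_{ij}=0$ whenever $i$ and $j$ are in the same
class, such that the following holds. From $\nu$ and $p$ one can compute a
floating-point vector $w_0\ge0$, supported in one class, for which the sequence
\begin{equation}\label{eq:relu}
w_{k+1}=\fl(\mu Ww_k^+)
\end{equation}
satisfies $\|w_k\|\le2\mu^{k+2}$ and has these properties.
\begin{enumerate}
\item[(a)] If $\mathcal M$ halts on $\nu$, then $w_k=0$ for all large $k$.
\item[(b)] Otherwise, for every $k\ge3$ there is an index $j$ such that column $j$
of $W$ is zero and $(w_{k-2})_j<0=(w_{k-1})_j<(w_k)_j$.
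\end{enumerate}
\end{lemma}
\begin{proof}
We use four layers of coordinates, of which layer $k$ modulo $4$ is active at time
$k$. We measure $w_k$ in the unit $\mu^{k+2}$. As this is a power of two, the
factor $\mu$ drops out of \eqref{eq:relu}. Layer $0$ has a flag $f_i$ for each
non-halting instruction and two registers $\chi_1,\chi_2$. It encodes a
configuration by $f_i=1$ for the current instruction, $f_i=0$ for the others, and
$\chi_\kappa=2^{-n_\kappa}$. The vector $w_0$ encodes the initial configuration and
is zero elsewhere.

The following rules define the rows of $W$. Each right-hand side refers to positive
parts, and $e$ ranges over the transitions.
\begin{itemize}
\item Layer 1 copies the flags and registers. For each instruction $i$ that tests
counter $\kappa$, it also computes
$o_i\gets f_i+2\chi_\kappa-2\sum_{i'}f_{i'}$. Thus $o_i=1$ if $i$ is current and
$n_\kappa=0$, and $o_i\le0$ otherwise.
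\item Layer 2 copies the registers and has a flag $t_e$ for each transition $e$
leaving an instruction $i$. We set $t_e\gets f_i$ for an increment, $t_e\gets o_i$
for a zero branch, and $t_e\gets f_i-o_i$ for a decrement. Thus $t_e=1$ for the
transition taken, and $t_e=0$ for the others.
\item Layer 3 copies the flags $t_e$ and computes
$\chi_{\kappa,e}\gets\chi_\kappa-\sum_{e'\ne e}t_{e'}$. This equals $\chi_\kappa$
for the transition taken and is nonpositive for the others.
\item Layer 0 sets $f_i$ to the sum of the flags of the transitions entering $i$,
and $\chi_\kappa\gets\sum_e\lambda_{\kappa,e}\chi_{\kappa,e}$. Here
$\lambda_{\kappa,e}=0$ if $e$ enters a halting instruction. Otherwise it is
$\frac12$, $2$, or $1$, according to whether $e$ increments, decrements, or
preserves counter $\kappa$.
\end{itemize}
We add four \emph{indicator} coordinates, numbered modulo $4$, that occur on no
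right-hand side. Indicator $\ell$ receives the sum of the flags of layer $\ell$
minus the sum of the flags of layer $\ell+2$. The two classes are given by the
parity of the layers, with indicator $\ell$ in the class of layer $\ell+1$.

All positive values that arise are powers of two, so rounding preserves them.
Negative values stay negative and are never used. All values lie in $[-2,1]$. Four
steps of \eqref{eq:relu} therefore simulate one step of $\mathcal M$. After a
transition to a halting instruction, layer $0$ receives zero, and one step later
the indicators vanish too. This proves (a). If the machine does not halt, the flags
of the active layer always sum to $1$. Then indicator $k-1$ has the values $-1,0,1$
at the times $k-2,k-1,k$, which proves (b).
\end{proof}

Let $m$ be the order of $W$, and put
\[
R=I+\begin{pmatrix}-W&W\\-W&W\end{pmatrix},\qquad \tilde A=(R,\,-R).
\]
Then $R^{-1}=2I-R$, and $R$ fixes every vector of the form $(w,w)$. Let $A$ arise
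from $\tilde A$ by multiplying the first $m$ columns by $1+\mu$. By
\eqref{eq:absorb} we have $\fl(A)=\tilde A$. For $\gamma\in\{0,1\}$ and
$l=-(w_0,w_0,0,0)$, consider
\begin{equation}\label{QP}
\min_x\;\tfrac\gamma2\|x-l\|_2^2+\one^T(x-l)\quad\text{s.t.}\quad Ax=Al,\; x\ge l .
\end{equation}
Multiplying the equations by $R^{-1}$ splits \eqref{QP} into $2m$ independent
problems with two variables each. Strictly feasible points exist, and the unique
solution is $x=l$. Every nonsingular $2m\times2m$ submatrix of $A$ is $R$ with its
columns permuted and multiplied by $\pm1$ or $1+\mu$. All these submatrices
therefore have condition number $O(1)$.

\begin{theorem}[Convergence is undecidable]\label{th:undec}
There is an absolute constant $p_1$ such that the following holds for every
$p\ge p_1$ and $\gamma\in\{0,1\}$. Apply Algorithm~\ref{alg} to \eqref{QP} under
Assumption~\ref{as:hot}. If $\mathcal M$ halts on $\nu$, the iterates converge to a
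KKT pair. Otherwise $\delta_D\ge\mu/2$ at every iterate $k\ge3$. Hence, for fixed
$p$, $Q=\gamma I$, and $A$, it is undecidable from $b,c,l$ whether the violations
tend to zero.
\end{theorem}
\begin{proof}
Scaling by a power of two commutes with rounding, so we may take $\Delta_k=1$. Pair
each column $j\le2m$ with $\bar\jmath=j+2m$. For a set $B$ containing one index of
each pair, define $y^B$ by $A_B^Ty^B=\one$. Then $\|y^B\|=O(1)$. Also $(l,y^B)$ is
a KKT pair of \eqref{QP}, since its reduced costs outside $B$ are $2+O(\mu)$. We
show by induction that
\begin{equation}\label{eq:inv}
v_k=(w_k^+,w_k^+,w_k^-,w_k^-),\qquad\|y_k\|\le1+\max_B\|y^B\| .
\end{equation}
This holds for $k=0$.

\emph{The primal step.} Write $w=w_k$. We have
\[
-r_k=Av_k=R\,(w+\mu w^+,\,w)=(w+\mu w^+-\mu Ww^+,\;w-\mu Ww^+).
\]
The vectors $w$ and $Ww^+$ are supported in different classes. By
\eqref{eq:absorb} and \eqref{eq:relu}, it follows that
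$\fl(r_k)=(w_{k+1}-w,\,w_{k+1}-w)$. The bounds $-v_k$ need no rounding, and
$\tilde Av_k=(w,w)$. In terms of $v'=v_k+d$, the rounded constraints are therefore
equivalent to
\begin{equation}\label{eq:pairs}
(I,-I)\,v'=(w_{k+1},w_{k+1}),\qquad v'\ge0 .
\end{equation}

The reduced costs of the subproblem are $s'=\fl(s_k)+\gamma d-\tilde A^Tg$, where
$s_k=\one+\gamma v_k-A^Ty_k$. For every feasible $d$ and every $g$, the induction
hypothesis gives $s'_j+s'_{\bar\jmath}\ge2-O(\mu)>0$. At a KKT pair, one variable
of each pair is thus zero, and \eqref{eq:pairs} forces
$v'=(w_{k+1}^+,w_{k+1}^+,w_{k+1}^-,w_{k+1}^-)$. Since $v'$ and $v_k$ are
floating-point vectors with disjoint supports, $d$ is returned exactly. So
$v_{k+1}=v'$.

\emph{The dual step.} A basis must contain an index of every pair in order to
determine $g$, and an optimal basis cannot contain both. Conversely, let $B$
contain one index of each pair and the support of $v'$. Solving $s'_B=0$ for $g$
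makes all other reduced costs positive, so $B$ is optimal. The solver therefore
changes its choice in a pair only when the other variable becomes positive.

For the selected basis $B$, the equation $s'_B=0$ reads
$\tilde A_B^Tg=(\fl(s_k)+\gamma d)_B$. Here
$(s_k)_B=A_B^T(y^B-y_k)+\gamma(v_k)_B$, and $v_k$ and $d$ are $O(\mu^{k+2})$.
Including the rounding of $g$, we obtain
\begin{equation}\label{eq:contract}
\|y_{k+1}-y^B\|=O\big(\mu\|y_k-y^B\|+\mu^{k+2}\big).
\end{equation}
For large $p$ this completes the proof of \eqref{eq:inv}.

\emph{The machine halts.} Then $x_k=l$ for all large $k$, and the basis $B$ stops
changing. By \eqref{eq:contract}, $y_k$ converges to $y^B$.

\emph{The machine does not halt.} Let $k\ge3$ and take $j\le m$ from
Lemma~\ref{le:counter}(b). Column $j$ of $R$ is the $j$th unit vector. So at every
iterate
\[
s_j=1-(1+\mu)y_j+O(\mu^2),\qquad s_{\bar\jmath}=1+y_j+O(\mu^2),
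\]
where subscripts now denote coordinates. The solver computes
$g_j=\fl(s_j)+O(\mu^2)$ if $j$ is in the basis, and
$g_j=-\fl(s_{\bar\jmath})+O(\mu^2)$ otherwise.

The bases that produce the iterates $k-2$ and $k-1$ both contain $\bar\jmath$. Each
of these two steps replaces $|y_j+1|$ by $O(\mu|y_j+1|+\mu^2)$. At iterate $k-1$ we
thus have $y_j=-1+O(\mu^2)$ and $s_j=2+\mu+O(\mu^2)$, so $\fl(s_j)=2$. The next
basis contains $j$, and the solver returns $\fl(g_j)=2$. At iterate $k$ we
therefore have $y_j=1+O(\mu^2)$ and $s_j=-\mu+O(\mu^2)\le-\mu/2$.
\end{proof}

In this construction the primal error tends to zero while its direction carries out
the computation. The multipliers follow its signs, and each of their jumps renews
the dual violation. Unbounded exponents are essential, since they hold the
counters.

\section{Conclusion}\label{sec:conclusion}

We studied iterative refinement with a solver that is accurate for the rounded
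problem it receives. Outward rounding of bounds and costs costs only a constant
factor in the rate, and with a shortened step five bits suffice for every convex
QP. Rounding the constraint matrix can defeat the method at arbitrarily high
precision, even when the bases involved are well conditioned.

The accuracy hypothesis of~\cite{wsg} therefore cannot be moved from the exact
refined QP to the rounded one, not even with tolerance zero. The same holds for LP
refinement, since both constructions allow $Q=0$. Implementations abort or raise
the precision after a few iterations without progress~\cite{eng}.
Theorems~\ref{th:pspace} and~\ref{th:undec} show that such tests must remain
heuristic: in the model of Assumption~\ref{as:hot}, no algorithm separates
permanent stalls from temporary ones.

These are worst-case results for Algorithm~\ref{alg}. They do not exclude methods
that alter the subproblems or adapt the precision to the instance, and we have not
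evaluated the thresholds $p_0$ and $p_1$. It would be useful to learn how many of
the stalls seen in practice come from switching between well-conditioned bases.

\begin{small}
\begin{thebibliography}{99}
\bibitem{dnv} D.~Dadush, B.~Natura, and L.~A. V\'egh. Revisiting Tardos's framework
for linear programming: faster exact solutions using approximate solvers. In
\emph{Proc.\ FOCS}, 2020. arXiv:2009.04942.
\bibitem{eng} L.~Eifler, J.~Nicolas-Thouvenin, and A.~Gleixner. Combining precision
boosting with LP iterative refinement for exact linear optimization.
arXiv:2311.08037, 2023.
\bibitem{fs} J.~Fearnley and R.~Savani. The complexity of the simplex method. In
\emph{Proc.\ STOC}, 2015.
\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.
\bibitem{gs} A.~Gleixner and D.~E. Steffy. Linear programming using
limited-precision oracles. \emph{Mathematical Programming}, 183:525--554, 2020.
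\bibitem{gsw} A.~Gleixner, D.~E. Steffy, and K.~Wolter. Iterative refinement for
linear programming. \emph{INFORMS Journal on Computing}, 28:449--464, 2016.
\bibitem{goldschlager} L.~M. Goldschlager. The monotone and planar circuit value
problems are log space complete for P. \emph{SIGACT News}, 9(2):25--29, 1977.
\bibitem{goles} E.~Goles. Antisymmetrical neural networks. \emph{Discrete Applied
Mathematics}, 13:97--100, 1986.
\bibitem{gn} H.~Graven and G.~Nannicini. Solution size growth as an obstacle to
iterative refinement for linear optimization. arXiv:2611.11419, 2026.
\bibitem{lops} E.~Lefaucheux, J.~Ouaknine, D.~Purser, and M.~Sharifi. Model
checking linear dynamical systems under floating-point rounding. In
\emph{Proc.\ TACAS}, 2023. arXiv:2211.04301.
\bibitem{ms} O.~L. Mangasarian and T.-H. Shiau. Error bounds for monotone linear
complementarity problems. \emph{Mathematical Programming}, 36:81--89, 1986.
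\bibitem{minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.
\bibitem{moler} C.~B. Moler. Iterative refinement in floating point. \emph{Journal
of the ACM}, 14:316--321, 1967.
\bibitem{tardos} \'E.~Tardos. A strongly polynomial algorithm to solve
combinatorial linear programs. \emph{Operations Research}, 34:250--256, 1986.
\bibitem{wsg} T.~Weber, S.~Sager, and A.~Gleixner. Solving quadratic programs to
high precision using scaled iterative refinement. \emph{Mathematical Programming
Computation}, 11:421--455, 2019. arXiv:1803.07178.
\bibitem{wilkinson} J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, 1963.
\end{thebibliography}
\end{small}

\end{document}
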